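\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Bool}{\{0,1\}}
\newcommand{\CSP}{\mathrm{CSP}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{With lists of size two, a Taylor polymorphism gives a majority polymorphism for graphs but not even bounded width for digraphs.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle
\begin{abstract}
We consider languages on a finite set that have one binary relation and all unary relations of size at most two.
We construct such a language that does not have bounded width, although one of its polymorphisms is a Maltsev or a majority operator on every pair of elements.
This answers a question of Kazda.
We also prove that if the binary relation is symmetric, then, whatever unary relations are added, the language has a majority polymorphism or else it has no Taylor polymorphism and is NP-complete.
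\end{abstract}

\section{Introduction}

Vodolazskiy \cite{vod} showed that a conservative language of unary and binary relations has a majority polymorphism whenever it has a Maltsev polymorphism.
Among the unary relations, or lists, his argument needs only those with at most three elements.
Under this weaker assumption on lists Kazda \cite{kazda} showed that any Taylor polymorphism implies bounded width.
We ask what remains of these results when only the lists with at most two elements are guaranteed.

With several binary relations both results fail: three equivalence relations on $\mathbb{Z}_2^2$ give a counterexample \cite{kazda}.
With one binary relation, that is, for digraphs, there is no such example, because Maltsev digraphs have a majority polymorphism even without lists \cite{malDi}.
Kazda \cite[Section 5]{kazda} asked whether his bounded width theorem holds for digraphs with all lists of size at most two, and suspected that it does not.

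Theorem \ref{digraphTheorem} confirms this with a digraph on $86$ vertices.
It has a polymorphism that is a Maltsev operator on some pairs of vertices and a majority operator on all the others, and yet it expresses linear equations.
More generally, every finite conservative Maltsev language, of any arity, can be expressed in a digraph with such a polymorphism.
The digraphs are a slight variant of those of Bul\'in, Deli\'c, Jackson and Niven \cite{bdjn}, which go back to Feder and Vardi \cite{fv}.
That construction is already known to give Taylor digraphs without bounded width.
The new part is a Taylor polymorphism that preserves every pair of vertices.

Theorem \ref{graphTheorem} shows that undirected graphs, with loops allowed, behave in the opposite way.
For any family of lists that contains those of size at most two, a Taylor polymorphism implies a majority polymorphism.
When all lists are present this is known from the dichotomy of Feder, Hell and Huang \cite{fhh} and its algebraic form in \cite{nu}.
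Our statement is not a consequence of that case, since many graphs that are NP-complete with all lists are tractable with fewer.
The general dichotomy theorem \cite{bulatov,zhuk} gives tractability but no majority polymorphism.
The proof uses neither dichotomy.
It borrows from Hell and Rafiey \cite{hr} the propagation of pairs along edges and the choice of a safe position in a triple, and it works with incomparable vertices as in \cite{opr}.
The main new step, Lemma \ref{lockedLemma}, treats the triples for which no position is safe.

\section{Main definitions}

\begin{definition}
A language on a finite set $X$ is a finite set of nonempty relations on $X$. Unary relations are called lists.
A language is $s$-conservative if it contains all nonempty lists with at most $s$ elements. It may contain other lists too.
\end{definition}

\begin{definition}
A digraph language consists of one binary relation and some lists.
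It is a graph language if the binary relation is symmetric. Loops are allowed.
\end{definition}

\begin{definition}
An operator $p:X^n\to X$ preserves a relation if, applied coordinatewise to $n$ tuples of the relation, it always gives a tuple of the relation.
It is a polymorphism of a language if it preserves all its relations.
It is idempotent if $p(x,\dots,x)=x$ for all $x$, and $2$-conservative if it preserves all sets with at most two elements.
\end{definition}

\begin{definition}
A ternary operator $p$ is
\begin{itemize}
\item a Maltsev operator if $p(x,x,y)=p(y,x,x)=y$ for all $x,y$,
\item a minority operator if $p(x,x,y)=p(x,y,x)=p(y,x,x)=y$ for all $x,y$,
\item a majority operator if $p(x,x,y)=p(x,y,x)=p(y,x,x)=x$ for all $x,y$,
\item a majority-minority operator if its restriction to each two-element set is a majority or a minority operator.
\end{itemize}
\end{definition}

\begin{definition}
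An idempotent operator $p$ is a Taylor operator if for each position $i$ it satisfies an identity $p(u_1,\dots,u_n)=p(v_1,\dots,v_n)$ in two variables $x,y$, with $u_i=x$ and $v_i=y$.
An idempotent operator of arity at least three is a weak near-unanimity (WNU) operator if
$$p(y,x,\dots,x)=p(x,y,x,\dots,x)=\dots=p(x,\dots,x,y)\quad\text{for all }x,y.$$
\end{definition}

Every majority-minority operator is a $2$-conservative WNU operator, and every WNU operator is a Taylor operator.

\begin{definition}
A relation is definable in a language $\Gamma$ if it can be obtained from the relations of $\Gamma$ and equality by conjunction and existential quantification.
$\CSP(\Gamma)$ is the problem of deciding whether a conjunction of constraints from $\Gamma$ is satisfiable.
The language has bounded width if this problem is solved by local consistency checking.
\end{definition}

We use the following known facts.
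\begin{itemize}
\item[(F1)] A nonempty relation is definable in $\Gamma$ if and only if all polymorphisms of $\Gamma$ preserve it.
If $\{(a,a,b),(a,b,a),(b,a,a)\}$ is definable for some $a\ne b$, then $\CSP(\Gamma)$ is NP-complete; see \cite{bjk,schaefer}.
\item[(F2)] If $\Gamma$ has a majority-minority polymorphism, in particular a majority polymorphism, then $\CSP(\Gamma)$ is solvable in polynomial time \cite{dalmau}.
\item[(F3)] A $1$-conservative language of bounded width has a WNU polymorphism of arity four; see \cite{kkvw} and \cite[Theorem 1]{kazda}.
\item[(F4)] An idempotent operator on $\Bool$ that is not a projection generates, by composition with itself and projections, at least one of $x\wedge y\wedge z$, $x\vee y\vee z$, majority and minority \cite{post}.
These four are exactly the ternary WNU operators on $\Bool$.
\end{itemize}

\section{The result}

\subsection{Digraphs}

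The first lemma is an observation of Carbonnel, made for conservative operators; see \cite{bm}.

\begin{lemma}\label{minorityLemma}
A language with a $2$-conservative Maltsev polymorphism $p$ has a minority polymorphism.
\end{lemma}
\begin{proof}
Put $\mu(x,y,z)=p(z,p(y,w,x),w)$, where $w=p(x,z,y)$.
\begin{itemize}
\item If $y=z$, then $w=x$ and the value is $p(y,y,x)=x$.
\item If $x=z$, then $w=y$ and the value is $p(x,x,y)=y$.
\item If $x=y$, then $w=p(x,z,x)$ is $x$ or $z$. In both cases $p(x,w,x)=w$, and the value is $p(z,w,w)=z$.\qedhere
\end{itemize}
\end{proof}

Fix a finite set $D$, a nonempty relation $R\subseteq D^k$ and a minority operator $\mu$ on $D$ that preserves $R$.
Acting coordinatewise, $\mu$ is also a minority operator on $R$ and on $D\times R$.

\begin{definition}
The digraph $H(R)$ has levels $0,\dots,k+2$. Level $0$ is $D$ and level $k+2$ is a disjoint copy of $R$.
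For $1\le j\le k+1$, level $j$ consists of the vertices $(e,j,q)$ with $e\in D\times R$ and with label $q\in\{0,1,2\}$, except that label $2$ is not used on level $1$ and label $1$ is not used on level $k+1$.
For each $e=(d,r)$ there are the arcs
\begin{gather*}
d\to(e,1,0),\qquad (e,k+1,0)\to r,\\
(e,j,0)\to(e,j+1,2)\leftarrow(e,j,1)\to(e,j+1,0)\quad\text{for }1\le j\le k,\\
(e,j,0)\to(e,j+1,0)\quad\text{for those $j$ for which }r_j=d.
\end{gather*}
\end{definition}

The digraph has $|D|+|R|+(3k+1)|D||R|$ vertices, and every arc goes one level up.
No arc enters a vertex with label $1$, and no arc leaves a vertex with label $2$.
The next lemma is proved as in \cite[Lemma 3.6]{bdjn}.

\begin{lemma}\label{definableLemma}
The relation $R$ is definable from the arc relation of $H(R)$.
\end{lemma}
\begin{proof}
For $1\le j\le k$ let $Z_j(d,r)$ state that there are vertices $u_1,\dots,u_{k+1}$ with $d\to u_1$, $u_{k+1}\to r$ and $u_j\to u_{j+1}$, and with a walk $u_i\to\cdot\leftarrow\cdot\to u_{i+1}$ for every $i\le k$ other than $j$.

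Suppose that $Z_j(d,r)$ holds. The whole walk rises by $k+2$ levels, so $d\in D$ and $r\in R$.
Its inner vertices lie on levels $1,\dots,k+1$. Hence they all have the same first component $e$, and $e=(d,r)$.
Both $u_j$ and $u_{j+1}$ have an entering and a leaving arc, so their labels are $0$. Therefore $r_j=d$.
Conversely, if $r\in R$ and $r_j=d$, then the vertices $u_i=((d,r),i,0)$ show that $Z_j(d,r)$ holds.

Thus the formula $\exists r\,\bigwedge_{j=1}^k Z_j(d_j,r)$ defines $R$.
\end{proof}

\begin{definition}\label{gDefinition}
Define a ternary operator $g$ on the vertices of $H(R)$ as follows.
\begin{enumerate}
\item If $v_1,v_2,v_3$ are not all on one level, then $g(v_1,v_2,v_3)$ is $v_2$ when $v_2$ and $v_3$ are on the same level, and is $v_1$ otherwise.
\item On level $0$ and on level $k+2$ put $g=\mu$.
\item If $v_i=(e_i,j,q_i)$ for $i=1,2,3$, then $g(v_1,v_2,v_3)=(\mu(e_1,e_2,e_3),j,q)$, where
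$$q=\begin{cases}
\operatorname{median}(q_1,q_2,q_3), & \text{if } e_1=e_2=e_3,\\
q_i, & \text{if $e_i$ differs from the other two, which are equal},\\
\max(q_1,q_2,q_3), & \text{if $e_1,e_2,e_3$ are pairwise distinct}.
\end{cases}$$
\end{enumerate}
\end{definition}

The label $q$ is always one of $q_1,q_2,q_3$, so the value of $g$ is a vertex.

\begin{lemma}\label{gLemma}
The operator $g$ is a majority-minority polymorphism of $H(R)$.
\end{lemma}
\begin{proof}
The operator is idempotent. Take two distinct vertices.
If their levels differ, or if they differ only in the label, then $g$ is a majority operator on them.
Otherwise they both lie in $D$, or both lie in $R$, or lie on one inner level and have different first components.
In these cases $g$ is a minority operator on them.

Let $v_i\to w_i$ for $i=1,2,3$. We show that $g(v_1,v_2,v_3)\to g(w_1,w_2,w_3)$.
If the $v_i$ are not on one level, then rule 1 selects the same position in both triples.
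If they are on level $0$, then all $w_i$ have label $0$, and the arc exists because $\mu$ acts coordinatewise on $D\times R$.
If they are on level $k+1$, then all $v_i$ have label $0$, and the same reason applies.

It remains to consider $v_i=(e_i,j,q_i)$ and $w_i=(e_i,j+1,q'_i)$.
The two values of $g$ are $(e,j,q)$ and $(e,j+1,q')$, where $e=\mu(e_1,e_2,e_3)$, $q\in\{0,1\}$ and $q'\in\{0,2\}$.
The arc is present whenever $(q,q')\neq(0,0)$.
So let $q=q'=0$. We need $e\in S$, where $S=\{(d,r)\in D\times R: r_j=d\}$, and we know that $e_i\in S$ whenever $q_i=q'_i=0$.
\begin{itemize}
\item Let $e_1=e_2=e_3$. At least two of the $q_i$ and at least two of the $q'_i$ are $0$. So $q_i=q'_i=0$ for some $i$, and $e=e_i\in S$.
\item Let $e_i$ differ from the other two, which are equal. Then $q_i=q'_i=0$, and $e=e_i\in S$ because $\mu$ is a minority operator.
\item Let $e_1,e_2,e_3$ be pairwise distinct. Then all six labels are $0$, so all $e_i$ lie in $S$. Since $\mu$ preserves $S$, also $e\in S$.\qedhere
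\end{itemize}
\end{proof}

\begin{theorem}\label{digraphTheorem}
Let $\Delta$ be a nonempty language, with relations of any arity, that has a $2$-conservative Maltsev polymorphism.
Then all relations of $\Delta$ are definable in some $2$-conservative digraph language that has a majority-minority polymorphism.

In particular, there is a $2$-conservative digraph language $\Gamma$ on $86$ elements that has a majority-minority polymorphism, hence a Taylor polymorphism and a polynomial-time $\CSP$, but has neither a majority polymorphism nor bounded width.
\end{theorem}
\begin{proof}
Let $R$ be the Cartesian product of the relations of $\Delta$. Each of them is a projection of $R$.
By Lemma \ref{minorityLemma} some minority operator preserves $R$.
Take the arc relation of $H(R)$ together with all lists of size one and two.
Lemmas \ref{definableLemma} and \ref{gLemma} give the first statement.

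For the second statement take $D=\Bool$, $\mu(x,y,z)=x\oplus y\oplus z$ and
$$R=\{(x,y,z): x\oplus y=z\}.$$
The digraph has $2+4+10\cdot 8=86$ vertices, and $\CSP(\Gamma)$ is in P by (F2).
Every polymorphism of $\Gamma$ preserves $D$ and $R$. Its restriction to $D$ is therefore additive, that is, equal to $c_1x_1\oplus\dots\oplus c_nx_n$.
By idempotence an odd number of the $c_i$ are equal to $1$.
For a WNU operator all $c_i$ are equal, so they are all $1$ and $n$ is odd.
This excludes a majority polymorphism and a WNU polymorphism of arity four.
By (F3), $\Gamma$ does not have bounded width.
\end{proof}

One additional list of size three makes this example NP-complete.
Indeed, restricting $r$ to $R\setminus\{(0,0,0)\}$ in the formula of Lemma \ref{definableLemma} defines $\{(1,1,0),(1,0,1),(0,1,1)\}$, and (F1) applies.

\subsection{Graphs}

From now on $\Gamma$ is a $2$-conservative graph language on $X$.
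We write $a\sim b$ for its binary relation and put $N(a)=\{b: a\sim b\}$.
Vertices $a$ and $b$ are incomparable if neither of $N(a)$, $N(b)$ contains the other.
Triples $\bar x=(x_1,x_2,x_3)$ and $\bar y=(y_1,y_2,y_3)$ are adjacent if $x_i\sim y_i$ for all $i$.

\begin{definition}
For a ternary polymorphism $p$ and $a\ne b$, let $p_{ab}:\Bool^3\to\Bool$ be the restriction of $p$ to $\{a,b\}$, with $a$ read as $0$ and $b$ as $1$.
Write $(a,b)\equiv(c,d)$ if $p_{ab}=p_{cd}$ for all ternary polymorphisms $p$ of $\Gamma$.
\end{definition}

This is an equivalence relation, and $(a,b)\equiv(c,d)$ implies $(b,a)\equiv(d,c)$.

\begin{lemma}\label{pairLemma}
Let $a,b$ be incomparable, let $c,d$ be incomparable, and let $a\sim c$ and $b\sim d$.
If at least one of $a\sim d$, $b\sim c$ fails, then $(a,b)\equiv(c,d)$.
If exactly one fails, then no polymorphism is a minority operator on either pair.
\end{lemma}
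\begin{proof}
Let $p$ be a ternary polymorphism. For arbitrary vertices $s,t,s',t'$,
\begin{equation}\label{implication}
s\sim s',\quad t\sim t',\quad s\not\sim t'\qquad\Longrightarrow\qquad p_{st}\ge p_{s't'}.
\end{equation}
Indeed, the premises give $s\ne t$ and $s'\ne t'$.
A triple over $\{s,t\}$ is adjacent to the corresponding triple over $\{s',t'\}$, so $p$ cannot send the first to $s$ and the second to $t'$.

Reversing both pairs if necessary, assume $a\not\sim d$.
Choose $u\in N(a)\setminus N(b)$ and $v\in N(d)\setminus N(c)$.
Apply (\ref{implication}) four times, with the non-edges $a\not\sim d$, $c\not\sim v$, $a\not\sim d$, $u\not\sim b$ in this order:
$$p_{ab}\ge p_{cd}\ge p_{av}\ge p_{ud}\ge p_{ab}.$$
Hence $(a,b)\equiv(c,d)$.

Suppose also that $b\sim c$ and that $p$ is a minority operator on one of the pairs, hence on both.
Then $a=p(a,b,b)\sim p(c,c,d)=d$, a contradiction.
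\end{proof}

\begin{definition}
A vertex covers a triple $\bar x$ if it is adjacent to every vertex of $N(x_i)\cap N(x_j)$ for all $i\ne j$.
Position $k$ is safe for $\bar x$ if $x_k$ covers $\bar x$.
Otherwise it is unsafe, and it has a witness: a vertex adjacent to the entries in the other two positions but not to $x_k$.
\end{definition}

\begin{definition}
A triple is incomparable if its entries are pairwise incomparable.
Adjacent incomparable triples $\bar x,\bar y$ are linked if there are no $i\ne j$ with both $x_i\sim y_j$ and $x_j\sim y_i$.
A component is a connected component of the graph of incomparable triples and links.
A component is locked if each of the three positions is unsafe for some triple in it.
\end{definition}

\begin{lemma}\label{witnessLemma}
Let $\bar x$ be incomparable and $\{i,j,k\}=\{1,2,3\}$.
Let $a$ be a witness for position $k$ and let $b\in N(x_k)\setminus N(x_i)$.
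Then $a,b$ are incomparable and $(x_i,x_k)\equiv(a,b)\equiv(x_j,x_k)$.
\end{lemma}
\begin{proof}
We have $x_i\in N(a)\setminus N(b)$ and $x_k\in N(b)\setminus N(a)$.
Since $a\sim x_i$, $a\sim x_j$, $b\sim x_k$ and $a\not\sim x_k$, both equivalences follow from Lemma \ref{pairLemma}.
\end{proof}

Such a vertex $b$ always exists, because $x_i$ and $x_k$ are incomparable.

\begin{lemma}\label{lockedLemma}
Let $C$ be a locked component. Let $p$ be a ternary polymorphism that is a WNU operator on $\{x_1,x_2\}$ for at least one $\bar x\in C$.
Then $p(\bar x)$ covers $\bar x$ for every $\bar x\in C$.
\end{lemma}
\begin{proof}
By Lemma \ref{pairLemma} the equivalence class $K_{ij}$ of $(x_i,x_j)$ is the same for all $\bar x\in C$.
Every position is unsafe somewhere in $C$, so Lemma \ref{witnessLemma} gives $K_{ik}=K_{jk}$, and hence $K_{ki}=K_{kj}$, whenever $\{i,j,k\}=\{1,2,3\}$. Therefore
$$K_{12}=K_{13}=K_{23}=K_{21}=K_{31}=K_{32}.$$
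Call this class $K$. On all its pairs $p$ induces the same Boolean WNU operator.
Since $K_{12}=K_{21}$, this operator does not change when the roles of $0$ and $1$ are exchanged.
So it is the majority or the minority operator.

Suppose that it is the minority operator. Then Lemma \ref{pairLemma} gives the following.
\begin{itemize}
\item[$(*)$] Let $(a,b)$ and $(c,d)$ be pairs of incomparable vertices, at least one of them in $K$, with $a\sim c$ and $b\sim d$.
Then $a\sim d$ if and only if $b\sim c$.
\end{itemize}
In particular, linked triples $\bar x,\bar y\in C$ satisfy $x_i\sim y_j$ only for $i=j$. We draw two more consequences.

\emph{No triple $\bar x\in C$ has two unsafe positions.}
Suppose that $a$ is a witness for $k$, that $b$ is a witness for $i\ne k$, and let $j$ be the third position.
By Lemma \ref{witnessLemma}, $a$ and $b$ are incomparable.
We have $a\sim x_j$, $b\sim x_k$, $b\sim x_j$ and $a\not\sim x_k$.
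So the pairs $(a,b)$ and $(x_j,x_k)$ violate $(*)$.

\emph{If $\bar x,\bar y,\bar z$ is a walk along two links of $C$, then a position unsafe for $\bar x$ is unsafe for $\bar z$.}
Say $a$ is a witness for position $3$ of $\bar x$, and let $\{i,j\}=\{1,2\}$.
We have $x_i\sim a$, $x_j\sim y_j$, $x_j\sim a$ and $x_i\not\sim y_j$.
If $a$ and $y_j$ were incomparable, the pairs $(x_i,x_j)$ and $(a,y_j)$ would violate $(*)$.
As $x_i\in N(a)\setminus N(y_j)$, it follows that $N(y_j)\subseteq N(a)$.
Thus $a\sim z_1$ and $a\sim z_2$.
Next, $y_3\in N(x_3)\setminus N(x_1)$, so $a$ and $y_3$ are incomparable by Lemma \ref{witnessLemma}.
Apply $(*)$ to $(a,y_3)$ and $(z_1,z_3)$. Since $y_3\not\sim z_1$, we get $a\not\sim z_3$.
So $a$ is a witness for position $3$ of $\bar z$.

Now choose, for each of the three positions, a triple of $C$ for which it is unsafe, and join these triples by walks to one fixed triple of $C$.
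Two of the walks have lengths of the same parity, so two of the chosen triples are joined by a walk of even length.
By the second consequence one of them has two unsafe positions, which contradicts the first.

Hence $p$ is a majority operator on all pairs in $K$.
Let $\bar x\in C$ and let $a$ be adjacent to at least two of its entries.
If $a$ is adjacent to all three, then $p(\bar x)\sim p(a,a,a)=a$.
Otherwise $a$ is a witness for some position $k$. Take $b$ as in Lemma \ref{witnessLemma}, so that $(a,b)\in K$.
The triple with $b$ in position $k$ and $a$ in the other two is adjacent to $\bar x$, and $p$ sends it to $a$.
Again $p(\bar x)\sim a$.
\end{proof}

The next operator takes the place of the derivative operator of \cite{vod}. Unlike the derivative, it also depends on the graph.

\begin{definition}\label{mDefinition}
Suppose that for each locked component $C$ we are given a polymorphism $p_C$ as in Lemma \ref{lockedLemma}.
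Define $m(\bar x)$ by the first rule that applies.
\begin{enumerate}
\item If two entries of $\bar x$ are equal, take their common value.
\item If there is an $i$ such that $N(x_j)\subseteq N(x_i)$ for some $j\ne i$, take $x_i$ for the least such $i$.
\item If the component of $\bar x$ is not locked, take $x_i$ for the least $i$ that is safe for all triples of this component.
\item If $\bar x$ lies in a locked component $C$, take $p_C(\bar x)$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{mLemma}
The operator $m$ is a majority polymorphism of $\Gamma$.
\end{lemma}
\begin{proof}
It is a majority operator by rule 1.
It preserves every list of $\Gamma$, since $m(\bar x)$ is either an entry of $\bar x$ or the value of a polymorphism at $\bar x$.

The vertex $m(\bar x)$ always covers $\bar x$.
Under rules 1 and 2 we have $m(\bar x)=x_i$ with $N(x_j)\subseteq N(x_i)$ for some $j\ne i$.
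Any two positions include $i$ or $j$, so a common neighbour of their entries is adjacent to $x_i$.
Under rule 3 the position is safe, and under rule 4 we use Lemma \ref{lockedLemma}.

Let $\bar x$ and $\bar y$ be adjacent. We show that $m(\bar x)\sim m(\bar y)$.
\begin{itemize}
\item One of the triples, say $\bar x$, falls under rule 1 or 2.
With $i,j$ as above, $m(\bar x)=x_i$ is adjacent to both $y_i$ and $y_j$. It is adjacent to $m(\bar y)$, because $m(\bar y)$ covers $\bar y$.
\item Both triples are incomparable and they are linked.
They lie in one component, so the same projection or the same polymorphism is applied to both.
\item Both triples are incomparable and they are not linked.
Then for some $i\ne j$ each of $x_i,x_j$ is adjacent to each of $y_i,y_j$.
Since $m(\bar y)$ covers $\bar y$, it is adjacent to $x_i$ and $x_j$.
Since $m(\bar x)$ covers $\bar x$, it is adjacent to $m(\bar y)$.\qedhere
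\end{itemize}
\end{proof}

\begin{theorem}\label{graphTheorem}
For a $2$-conservative graph language $\Gamma$ the following are equivalent.
\begin{enumerate}
\item[(i)] $\Gamma$ has a Taylor polymorphism.
\item[(ii)] For each two-element set some polymorphism of $\Gamma$ is not a projection on this set.
\item[(iii)] $\Gamma$ has a majority polymorphism.
\end{enumerate}
If they hold, then $\CSP(\Gamma)$ is solvable in polynomial time. Otherwise it is NP-complete.
Moreover, if $p$ is a ternary WNU polymorphism of $\Gamma$, then there is a majority polymorphism $m$ with $m(x,y,z)\in\{x,y,z,p(x,y,z)\}$ for all $x,y,z$.
\end{theorem}
\begin{proof}
A projection on a two-element set does not satisfy the Taylor identities, so (i) implies (ii).
Assume (ii). By (F4), for each two-element set some ternary polymorphism is a WNU operator on it.
So the polymorphisms $p_C$ of Definition \ref{mDefinition} exist, and Lemma \ref{mLemma} gives (iii).
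A majority operator is a Taylor operator, so (iii) implies (i).

Under (iii) the problem is in P by (F2).
If (ii) fails on $\{a,b\}$, then all polymorphisms preserve $\{(a,a,b),(a,b,a),(b,a,a)\}$, and the problem is NP-complete by (F1).
For the last statement take $p_C=p$ for every $C$.
\end{proof}

A majority operator preserves all lists of size at most two.
Hence a graph with just these lists gives a problem in P if the graph has a majority polymorphism, and an NP-complete problem otherwise.

Lists of size one are not enough in Theorem \ref{graphTheorem}.
Take a triangle $a_1a_2a_3$, add vertices $b_1,b_2,b_3$ with $b_i\sim a_j$ for $i\ne j$, and put a loop at every vertex.
Like every reflexive chordal graph, it has a near-unanimity polymorphism \cite{nu}, which is a Taylor operator.
A majority polymorphism would send $(a_1,a_2,a_3)$ to a common neighbour of $b_1,b_2,b_3$, and there is none.

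\end{document}
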